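\documentclass[12pt]{iopart}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill\rule{1.2ex}{1.2ex}\par\medskip}
\newcommand{\E}{\mathrm{E}}
\begin{document}
\title[Annealed inhibition in low-activity networks]
{Annealed inhibition and the basins of attraction of low-activity neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far a global threshold can enlarge the basins of attraction of Hebbian networks of $N$ neurons. The pattern activity $a$ tends to zero with $aN\ge(\ln N)^6$, the loading is $\gamma/(2a|\ln a|)$, and the temperature is zero or of order $1/|\ln a|$. The cue contains a fraction $M_0$ of the active sites of one pattern, has activity $\rho_0a$, and is independent of the other patterns. In a layered network at zero temperature, retrieval sets in at $M_0=\sqrt{\gamma\rho_0}$. Self-control reaches this boundary, and no non-anticipating threshold crosses it within $\exp\sqrt{aN}$ layers. In a fully connected network with random sequential updating, we prove that feedback inhibition of slowly increasing strength retrieves whenever $M_0>\gamma$, for every fixed $\rho_0$. Over any bounded number of sweeps, this is optimal among thresholds that depend on the target and the past states and keep the activity $o(1)$. Those that hold the activity at $a$ need $M_0\ge\sqrt\gamma$. The boundaries are also obtained in closed form at non-zero temperature.
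\end{abstract}

\section{Introduction}
A sparsely coded Hebbian network stores about $1/(2a|\ln a|)$ patterns per neuron at small pattern activity $a$ \cite{TF,BDS}, which matches Gardner's value for optimal couplings \cite{Ga}. To recall these patterns from poor cues it needs an adaptive threshold. The accepted prescription is to hold the neural activity at $a$ throughout retrieval \cite{Am,Ok,KA,G}. The self-control threshold of Dominguez and Boll\'e \cite{DB} is designed to do so autonomously.

Boll\'e and Massolo \cite{BM} compared self-control in layered networks with a constant threshold tuned externally to maximize the mutual information. Self-control won at low activity and zero temperature, but deteriorated at higher temperatures. They asked whether it could be improved by a temperature dependence, and whether the optimization itself could be made autonomous. They also expected the architecture to become unimportant as $a\to0$. A temperature correction was later obtained numerically \cite{BH}, and fully connected networks were treated in an approximation that drops the reaction term of the local field \cite{BD}. Rigorous work on sparse memories has concentrated on stability and one-step error correction \cite{GHLV,LV}.

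We determine the best basins in the limit of low activity, for the classes of thresholds specified below. Take a cue with overlap $M_0$ and activity $\rho_0a$, and let $\gamma$ be the loading in units of $1/(2a|\ln a|)$. For the layered network the accepted prescription is optimal, once self-control has the right temperature dependence. The boundary at zero temperature is the signal-to-noise value $M_0=\sqrt{\gamma\rho_0}$.

Our main result is that a fully connected network with sequential updating can do much better. With a threshold proportional to the activity, whose gain rises slowly from near 0 to near 1, it retrieves as soon as $M_0>\gamma$. Any fixed amount of spurious activity in the cue is harmless. The rule contains neither the loading nor the temperature. Over a bounded number of sweeps, no threshold based on the target and the past states does better while keeping the activity $o(1)$. Such a threshold cannot obtain the improvement while holding the activity at $a$. The two architectures therefore have the same capacity but different basins, however small $a$ is.

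Inhibition that follows the activity goes back to progressive recall \cite{GM}. Threshold sequences were optimized numerically in \cite{HR}, and iterative retrieval strategies were compared in \cite{SSP}. Our mechanism uses a dense set of wrongly active neurons that the network builds in its own cross-talk noise. This resembles the incremental greedy search for a large submatrix \cite{GL}. Gheissari, Jagannath and Xu \cite{GJX} showed that a local dynamics finds a planted clique when it starts from the full vertex set, which is another case where excess activity helps.

Section~2 defines the two networks. Section~3 analyses the noise and the feedback, and Section~4 introduces the thresholds. The theorems are stated and proved in Section~5 and discussed in Section~6.

\section{The model}
There are $p=\alpha N$ patterns with independent components $\xi_i^\mu\in\{0,1\}$ of mean $a$. Put $\eta_i^\mu=\xi_i^\mu-a$ and $\tilde a=a(1-a)$. When neuron $i$ is updated, it takes the value $\sigma_i=1$ with probability $g(h_i)$ and the value 0 otherwise, where
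\begin{equation}
 h_i=\sum_jJ_{ij}\sigma_j-\theta,\qquad g(h)=\frac1{1+e^{-2h/T}} .
\end{equation}
At $T=0$, $g$ is the indicator of $h>0$. The thermal noise is an independent uniform variable that is compared with $g(h_i)$. As in \cite{TF,FB}, the field contains $\sigma_j$, where \cite{BM} uses $\sigma_j-a$.

The target is pattern 1, which we identify with its set $\xi$ of active sites. The {\it type} of a neuron is $\xi_i=\xi_i^1$. We call the neuron {\it true} if $\xi_i=1$ and {\it false} otherwise. Its {\it row} is $(\xi_i^\mu)_{\mu\ge2}$.

In the {\it layered network} \cite{DKM,BM}, the layers $t=1,2,\ldots$ carry independent patterns. Layer $t+1$ is updated in parallel from layer $t$, with threshold $\theta(t)$ and couplings
\begin{equation}
 J_{ij}(t)=\frac1{N\tilde a}\sum_{\mu=1}^p\eta_i^\mu(t+1)\eta_j^\mu(t).
\end{equation}
Here a threshold is {\it admissible} if $\theta(t)$ is any function of the cue and of the patterns and thermal noise on layers $1,\ldots,t+1$.

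In the {\it fully connected network},
\begin{equation}
 J_{ij}=\frac1{N\tilde a}\sum_{\mu=1}^p\eta_i^\mu\eta_j^\mu\quad(i\ne j),\qquad J_{ii}=0.
\end{equation}
At each step $n$ one uniformly chosen neuron is updated, and $t=n/N$ counts sweeps. Here a threshold is {\it admissible} if it is any function of the target and of the states so far. It is thus fixed before the next neuron is drawn. In both networks, admissible thresholds may depend on all the parameters.

Put $k=aN$ and $\ell=|\ln a|$. Throughout, $N\to\infty$ with
\begin{equation}\label{limit}
 a\to0,\qquad k\ge(\ln N)^6,\qquad 2\alpha a\ell\to\gamma,\qquad T=2\tau/\ell,
\end{equation}
where $\gamma>0$ and $\tau\ge0$ are fixed. The activity may vanish arbitrarily slowly. Note that $k\ge\ell^6$, $pa\sim\gamma N/(2\ell)$ and, for large $N$, $p\le N^2$.

A state is described by its set $A$ of active neurons, and its activity is $q=|A|/N$. We use the order parameters
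\begin{equation}
 M=\frac{|A\cap\xi|}k,\qquad \rho=\frac{|A|}k=\frac qa,\qquad d=\frac{|A\triangle\xi|}k .
\end{equation}
The initial state, or {\it cue}, consists of $\lfloor M_0|\xi|\rfloor$ true and $\lfloor(\rho_0-M_0)k\rfloor$ false neurons, chosen independently of all other patterns. The numbers $0<M_0\le1$ and $\rho_0\ge M_0$ are fixed. {\it Retrieval} means that $d(t)\to0$ in probability when first $N\to\infty$ and then $t\to\infty$. The mutual information $I$ per neuron then approaches the full pattern entropy $a\ell$, so the information content $\alpha I$ of \cite{BM} tends to $\gamma/2$.

All boundaries will be expressed through one convex function. Let $c_T=\gamma/(2\tau)\in(0,\infty]$ and
\begin{equation}\label{lambda}
 \lambda(c)=\left\{\begin{array}{ll}
 0,& c\le0,\\
 c^2/\gamma,& 0\le c\le c_T,\\
 (c-c_T/2)/\tau,& c\ge c_T.\end{array}\right.
\end{equation}
We also put $y(c)=\min(c_+,c_T)$, where $c_+=\max(c,0)$, and
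\begin{equation}\label{Mc}
 M_c=\frac1{\lambda(1)}=\left\{\begin{array}{ll}
 \gamma,&\gamma\ge2\tau,\\
 4\tau^2/(4\tau-\gamma),&\gamma\le2\tau.\end{array}\right.
\end{equation}
By convexity, $\rho\lambda(M/\rho)$ is non-increasing in $\rho$. For $0\le M\le\rho$ we have
\begin{equation}\label{convex}
 \rho\lambda(M/\rho)\le M/M_c,\qquad \rho\lambda(M/\rho)\le M^2/(\gamma\rho).
\end{equation}
These expressions are taken to be zero for the empty state.

\section{Dynamics at low activity}
For random quantities, $o(\cdot)$ is meant in probability. We often use the fact that a binomial variable exceeds $x$ with probability at most $e^{-x}$ if $x$ is at least eight times its mean.

\subsection{The cross-talk noise}
For a set $U$ of neurons in one layer, or in the fully connected network, define the residual overlaps and a scalar product by
\begin{equation}
 r_\mu(U)=\frac1{N\tilde a}\sum_{j\in U}\eta_j^\mu\quad(\mu\ge2),\qquad
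 \langle r,r'\rangle=\frac{2\ell\tilde a}\gamma\sum_{\mu\ge2}r_\mu r'_\mu .
\end{equation}
The states depend on the patterns, so we need estimates that hold for all sets at once.

\begin{lemma}\label{gram}
Fix $R\ge1$. With probability at least $1-e^{-k}$ for large $N$, the following hold with a uniform, deterministic $o(1)$.

(i) $\langle r(U),r(V)\rangle=|U\cap V|/k+o(1)$ whenever $|U|,|V|\le Rk$.

(ii) For every non-empty $U$, with $\rho=|U|/k$, the components with $|r_\mu(U)|\le\sqrt\rho/\ell^2$ contribute at least $(1-o(1))\rho$ to $\|r(U)\|^2$.
\end{lemma}
\begin{proof}
It suffices to prove both statements with an arbitrarily small fixed error.

(i) We may take $U=V$ and $|U|\le n=\lceil2Rk\rceil$, because
\[
\fl 2\langle r(U),r(V)\rangle=\|r(U\cup V)\|^2+\|r(U\cap V)\|^2-\|r(U\setminus V)\|^2-\|r(V\setminus U)\|^2 .
\]
Let $X_\mu=n^{-1/2}\sum_{j\in U}\eta_j^\mu$. Then
\begin{equation}\label{X}
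 \|r(U)\|^2=(1+o(1))\frac nk\,\frac1{pa}\sum_\mu X_\mu^2,\qquad \E X^4\le3a^2+\frac an .
\end{equation}
Hoeffding's inequality gives $\Pr(|X|>x)\le2e^{-2x^2}$, so $\E[X^8e^{X^2}]$ is bounded. Bernstein's inequality gives $\Pr(|X|>1)\le2\exp[-1/(2a+n^{-1/2})]=o(a^2)$. Splitting at $|X|=1$ and using the Cauchy--Schwarz inequality, we get $\E[X^4e^{X^2/2}]=o(a)$. Hence $\E e^{\pm X^2/2}\le\exp[\pm\E X^2/2+o(a)]$, and for fixed $\delta>0$
\[
 \Pr\Big(\Big|\sum_\mu(X_\mu^2-\E X^2)\Big|>\delta pa\Big)\le2e^{-\delta pa/3}.
\]
There are $e^{O(k\ell)}$ sets $U$, and $k\ell=o(pa)$. A union bound proves (i).

(ii) Now take $n=|U|$, for which (\ref{X}) still holds. If $|X_\mu|\le\ell/2$, then $|r_\mu|\le\ell\sqrt{\rho/k}\le\sqrt\rho/\ell^2$. The variable $Q=X^2{\bf 1}\{|X|\le\ell/2\}$ has mean at least $\tilde a-4\E X^4/\ell^2=(1-o(1))a$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
\fl \Pr\Big(\sum_\mu(\E Q-Q_\mu)>\delta pa\Big)\le\exp\Big(-\frac{\delta^2pa^2}{2\E X^4}\Big)
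 \le\exp\Big(-\frac{\delta^2}8\min(p,pan)\Big).
\]
There are at most $\min(2^N,N^n)$ sets of size $n$. Since $p\gg N$ and $pa\gg k\gg\ln N$, a union bound proves (ii).
\end{proof}

A {\it fresh} neuron is one whose row is drawn independently of the state and of the rows of the active neurons. Its cross-talk noise is $Z(r(A))$, where $Z(r)=\sum_{\mu\ge2}\eta^\mu r_\mu$. Call $r$ {\it spread} if $\max_\mu|r_\mu|=O(\ell^{-2})$ and $\|r\|=O(1)$. Since $\ln\E e^{s\eta}=\tilde as^2(1+O(s))/2$ for small $s$, a spread vector satisfies
\begin{equation}\label{mgf}
 \E e^{\ell Z(r)}=\exp[\ell(\gamma\|r\|^2/4+o(1))].
\end{equation}
This applies to every fixed multiple of $r$. If $\|r\|^2\to\rho>0$, the G\"artner--Ellis theorem \cite{DZ} therefore gives
\begin{equation}\label{tail}
 \Pr(Z(r)>x)=a^{x^2/(\gamma\rho)+o(1)}
\end{equation}
for $x\ge0$, uniformly on bounded intervals.

For finite $z\in[0,1/\tau]$ and $x\ge0$, the function $g$ satisfies
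\begin{equation}\label{g}
\fl g(h)\le e^{z\ell h},\qquad 1-g(h)\le e^{-z\ell h},\qquad g(h-x)\ge a^{x/\tau}g(h).
\end{equation}
At $\tau=0$ we use the last inequality only for $x=0$, reading $x/\tau$ as zero.

\begin{lemma}\label{one}
Let $r$ and $r'$ be spread, let $\rho=\|r\|^2$ be bounded away from zero, and let $c$ be bounded. Let $F$ be the event that a fresh neuron with field $Z(r)-c\rho$ fires. Then, uniformly,
\begin{eqnarray}
 \Pr(F)=a^{\rho\lambda(c)+o(1)},\label{fire}\\
 \E[e^{\ell Z(r')}\mid F]\le\exp\big[\ell\big(y(c)\langle r,r'\rangle+\gamma\|r'\|^2/4+o(1)\big)\big],\label{tilt}\\
 \Pr(\xi^\mu=1\mid F)\le a^{1+o(1)}\qquad(\mu\ge2).\label{other}
\end{eqnarray}
If $c$ is negative and bounded away from zero, then $1-\Pr(F)\le a^\delta$ for some fixed $\delta>0$.
\end{lemma}
\begin{proof}
By passing to subsequences, we may assume that $\rho$ and $c$ converge. Put $y=y(c)$ and $z=2y/\gamma\le1/\tau$. Then
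\[
 \lambda(c)=zc-\gamma z^2/4=y^2/\gamma+(c_+-y)/\tau .
\]
The first inequality in (\ref{g}), together with (\ref{mgf}) for $zr+r'$, gives
\[
\fl \E[e^{\ell Z(r')};F]\le\exp\big[\ell\big(-\rho\lambda(c)+y\langle r,r'\rangle+\gamma\|r'\|^2/4+o(1)\big)\big].
\]
On the event $Z(r)>y\rho$, the neuron fires with probability at least $\frac12a^{(c_+-y)\rho/\tau}$. By (\ref{tail}), $\Pr(F)\ge a^{\rho\lambda(c)+o(1)}$. These two bounds prove (\ref{fire}) and (\ref{tilt}).

Since $\ell r_\mu=o(1)$, we have $\E[\xi^\mu e^{z\ell Z(r)}]=(1+o(1))a\,\E e^{z\ell Z(r)}$, and (\ref{other}) follows in the same way. The last statement follows from the second inequality in (\ref{g}) with a small fixed $z$.
\end{proof}

Let $P_1$ and $P_0$ be the firing probabilities of a fresh true and a fresh false neuron. The next lemma limits how well a threshold can separate the two. It does not require $r(A)$ to be spread.

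\begin{lemma}\label{separate}
For each $\varepsilon>0$ there is $\delta>0$ with the following property for large $N$. Let $A$ be empty or satisfy Lemma~\ref{gram}(ii), and let $M\le2$. Then, uniformly in $A$ and $\theta$:

(a) if $\rho\lambda(M/\rho)\le1-\varepsilon$, then $P_1\le a^\delta$ or $P_0\ge a^{1-\delta}$;

(b) if $\rho\ge\ell^2$, then $P_1\le P_0+o(1)$.
\end{lemma}
\begin{proof}
For empty $A$ we have $P_1=P_0$, and any $\delta\le1/2$ works. Otherwise, select some of the small components of $r(A)$ to write $Z(r(A))=\sqrt\rho\,Z'+Z''$. Here $Z'$ and $Z''$ are independent, and $Z'=Z(r')$ with $\max|r'_\mu|\le\ell^{-2}$ and $\|r'\|^2\to1$.

The field of a true neuron exceeds that of a false neuron with the same row by $(M-a\rho)/(1-a)\le M$. Averaging $g$ over $Z''$ therefore gives
\[
 P_0=\E\,\Phi(\sqrt\rho\,Z'),\qquad P_1\le\E\,\Phi(\sqrt\rho\,Z'+M).
\]
The function $\Phi$ is non-decreasing, takes values in $[0,1]$, and inherits the last inequality in (\ref{g}).

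(a) Take a small $s>0$ and put $\delta=s^2/(2\gamma)$. By (\ref{tail}), $\Pr(Z'>s)\le a^\delta/2$. So $P_1>a^\delta$ implies $\Phi(M+s\sqrt\rho)\ge a^\delta/2$. With $y=y(M/\rho)$ it follows that
\[
\fl P_0\ge\Pr(Z'>y\sqrt\rho+s)\,\Phi(y\rho+s\sqrt\rho)
 \ge a^{(y\sqrt\rho+s)^2/\gamma+(M-y\rho)/\tau+\delta+o(1)} .
\]
We have $y^2\rho/\gamma+(M-y\rho)/\tau=\rho\lambda(M/\rho)\le1-\varepsilon$. The exponent is thus at most $1-\varepsilon+2s/\sqrt\gamma+3\delta+o(1)$, which is below $1-\delta$ for small $s$.

(b) The variance of $Z'$ is $(1+o(1))\gamma/(2\ell)$, and its summands are bounded by $\ell^{-2}$. The shift $M/\sqrt\rho\le2/\ell$ is negligible compared with its standard deviation. By the Berry--Esseen theorem, the distribution functions of $Z'$ and $Z'+M/\sqrt\rho$ differ uniformly by $o(1)$. The claim follows because $\Phi$ is monotone and bounded.
\end{proof}

\subsection{Feedback in the fully connected network}
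We condition on the target and the cue, and may assume $|\xi|=(1+o(1))k$. Let $A_n$ be the state after $n$ steps, and put $B_n=A_0\cup\cdots\cup A_n$. A neuron outside the cue is {\it recruited} when it first fires. Let ${\cal F}_n$ be generated by the neurons chosen so far, the states so far, and the rows of the neurons in $B_n$. Let $N_1$ and $N_0$ be the numbers of true and false neurons outside the cue.

The following lemma says that neurons which have never fired are almost fresh.

\begin{lemma}\label{fresh}
Fix $S>0$, $K>e^S$ and an admissible threshold. With probability at least $1-2/K-o(1)$, the following holds for all $n\le SN$, both types $x$, and all sets $\Omega$ of rows. Given ${\cal F}_n$, the probability that the next chosen neuron lies outside $B_n$, has type $x$ and has its row in $\Omega$ is between $K^{-1}$ and $K$ times
\[
 (N_x/N)\Pr(\mbox{a fresh row lies in }\Omega).
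\]
\end{lemma}
\begin{proof}
The likelihood of the history is a product over steps. Each factor involves rows in $B_n$ and at most one other row, that of the chosen neuron. Given ${\cal F}_n$, the rows outside $B_n$ are therefore independent.

Relative to the law of a fresh row, row $i$ has density $\pi_i^{-1}\prod(1-g(h_i))\le\pi_i^{-1}$. The product runs over the past updates of $i$, and $\pi_i=\pi_i(n)$ is its mean for a fresh row. If $i\notin B_n$ is chosen next, it stays silent with conditional probability $\pi_i'/\pi_i$, where $\pi_i'$ is the mean with the new factor included. Hence ${\bf 1}\{i\notin B_n\}/\pi_i(n)$ is a non-negative supermartingale. Its sum over neurons of type $x$ starts at $N_x$, and ever exceeds $KN_x$ with probability at most $1/K$. This gives the upper bound.

For the lower bound, use the neurons that have never been chosen, whose rows are exactly fresh. Either $N_x=0$ or $N_x\to\infty$. By Chebyshev's inequality, $(e^{-S}+o(1))N_x$ such neurons of type $x$ remain at time $S$.
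\end{proof}

Now let $\theta=c(t)\rho(t)$, with a deterministic gain $c(t)\in[0,1]$. For a recruit $i$, let $t_i$ be its recruitment time and $A^{(i)}$ the state just before it fired. Define its {\it imprint} by
\begin{equation}
 y_i=y(c-\xi_iM/\rho),
\end{equation}
with $c$, $M$ and $\rho$ evaluated at that moment. For neurons of the cue put $y_i=0$ and $A^{(i)}=\emptyset$. Finally, let
\begin{eqnarray}
 Y_{ij}=y_i{\bf 1}\{j\in A^{(i)}\}+y_j{\bf 1}\{i\in A^{(j)}\},\\
 \bar h_i=\frac1k\sum_{j\in A_n}\big(\xi_i\xi_j+Y_{ij}-c(t)\big).\label{hbar}
\end{eqnarray}
At most one of the two terms in $Y_{ij}$ is non-zero. The next lemma shows that the imprints account for all of the feedback at leading order.

\begin{lemma}\label{imprint}
Fix $S$ and $R>\rho_0+1$. Let $\nu$ be the first step at which $|B_n|>Rk-1$, $M<M_0/2$ or $n\ge\lfloor SN\rfloor$. Then
\begin{equation}\label{fields}
 \max_{n\le\nu}\sum_{i\in B_n}|h_i-\bar h_i|=o(k).
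\end{equation}
Moreover, with probability tending to one, $r(A_n)$ is spread and $\|r(A_n)\|^2=\rho+o(1)$, uniformly for $n\le\nu$.
\end{lemma}
\begin{proof}
Reveal the rows of the cue one at a time, and then the rows of the recruits as they fire. Stop at $\nu$, or earlier if one of the following occurs:
\begin{itemize}
\item the bounds of Lemma~\ref{fresh} fail;
\item Lemma~\ref{gram}(i) fails for two sets of revealed neurons;
\item some pattern $\mu\ge2$ is active on more than $k/\ell^2$ revealed neurons.
\end{itemize}
Before the stop, $r(U)$ is spread for every set $U$ of revealed neurons. During the dynamics $M_0/2\le\rho\le R$, and a fresh neuron has field $Z(r(A_n))-(c-\xi_iM/\rho+o(1))\rho$. So Lemma~\ref{one} applies.

A row of the cue is fresh when it is revealed. Given the past and its type, the row of a recruit has a law bounded by $K^2$ times that of a fresh row conditioned on firing. By (\ref{other}), each revealed neuron has $\xi_i^\mu=1$ with conditional probability at most $\sqrt a$. The third cause of stopping thus has probability at most $pe^{-k/\ell^2}=o(1)$. Altogether, an early stop has probability at most $2/K+o(1)$, and $K$ is arbitrary. This proves the last statement.

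Label the neurons $1,2,\ldots$ in the order in which they are revealed. Let $W_{ij}$ be the contribution of the patterns $\mu\ge2$ to $J_{ij}$. For two fixed sets of labels $U,V\subset\{1,\ldots,\lfloor Rk\rfloor\}$, consider the running sum over revealed neurons
\[
 \Sigma(U,V)=\sum_{i\in V}\ \sum_{j\in U,\,j<i}(W_{ij}-Y_{ij}/k).
\]
When $i\in V$ is revealed, the increment is $Z(r(U'))-y_i|U'\cap A^{(i)}|/k$. Here $Z$ is computed from row $i$, and $U'=\{j\in U:j<i\}$ is already known.

Fix $s\ne0$ and apply (\ref{tilt}) with $r'=sr(U')$, or (\ref{mgf}) if $i$ is in the cue. By Lemma~\ref{gram}(i), the terms linear in $s$ cancel up to $o(1)$. The conditional mean of $\exp(s\ell\times\mbox{increment})$ is therefore at most
\[
 K^2\exp[\ell(\gamma Rs^2/4+o(1))]\le\exp(\ell\gamma Rs^2).
\]
There are at most $Rk$ increments. For fixed $\delta>0$, take $s=\pm\delta/(2\gamma R^2)$. The maximal inequality for supermartingales gives, up to the stop,
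\[
 \Pr\big(\max|\Sigma(U,V)|>\delta k\big)\le2\exp[-k\ell\delta^2/(4\gamma R^2)].
\]
There are only $4^{Rk}$ pairs of label sets, and $\ell\to\infty$. With probability tending to one, the bound $|\Sigma|\le\delta k$ thus holds for all of them.

Adding $\Sigma(U,V)$ and $\Sigma(V,U)$, and using $W_{ij}=W_{ji}$, we obtain
\[
 \Big|\sum_{i\in V}\ \sum_{j\in U,\,j\ne i}(W_{ij}-Y_{ij}/k)\Big|\le2\delta k
 \qquad\mbox{for all }U,V\subset B_n .
\]
Take $U=A_n$. Let $V$ be first the set where the inner sum is positive, and then the set where it is negative. Pattern 1 contributes $(\xi_i\xi_j+O(a))/k$ to $J_{ij}$. Since $\delta$ is arbitrary, (\ref{fields}) follows.
\end{proof}

\section{Thresholds}
\subsection{Self-control at non-zero temperature}
By (\ref{fire}), false neurons fire with probability $a^{1+o(1)}$ at the threshold $f(\rho)$ defined by $\rho\lambda(f(\rho)/\rho)=1$. Explicitly,
\begin{equation}\label{f}
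 f(\rho)=\left\{\begin{array}{ll}
 \sqrt{\gamma\rho},&\gamma\rho\ge4\tau^2,\\
 \tau+\gamma\rho/(4\tau),&\gamma\rho\le4\tau^2.\end{array}\right.
\end{equation}
In the original variables this is, up to $o(1)$,
\begin{equation}\label{sc}
 \theta_{sc}(q)=\left\{\begin{array}{ll}
 \sqrt{2\alpha q|\ln a|},&2\alpha q\ge T^2|\ln a|,\\
 \frac12T|\ln a|+\alpha q/T,&2\alpha q<T^2|\ln a|.\end{array}\right.
\end{equation}
The first line is the threshold of \cite{DB,BM} at low activity. The two lines have the form of the two branches of the free energy of the random energy model \cite{De}.

Suppose that only the first line is used and that the state is the pattern itself. False neurons then fire with probability $a^{\lambda(\sqrt\gamma)+o(1)}$, which is much larger than $a$ when $\gamma<4\tau^2$. So the uncorrected threshold loses the pattern at {\it small} loading, in line with the anomaly observed in \cite{BM}. The correction $\frac12T^2|\ln a|$ proposed in \cite{BH} vanishes in the limit (\ref{limit}).

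\subsection{Annealed inhibition}
For a small fixed $\varepsilon>0$ we define
\begin{equation}\label{an}
 \theta_{an}(t)=c(t)\,\frac{q(t)}a,\qquad c(t)=1-\varepsilon-(1-2\varepsilon)e^{-\varepsilon^5t}.
\end{equation}
This is uniform feedback inhibition. Its gain increases strictly from $\varepsilon$ towards $1-\varepsilon$, with $\dot c\le\varepsilon^5$.

Formula (\ref{hbar}) shows the idea, most simply at $T=0$. At first the inhibition is weak, and false neurons are recruited until $\rho$ is about $1/\lambda(c)$. Each recruit fires because its couplings {\it from} the active neurons average $c/k$. By symmetry its couplings {\it to} them have the same average, which cancels the inhibition it causes. The true neurons of the cue therefore stay active, although the threshold is now high enough to stop further growth.

As $c$ rises, each false neuron is left with an imprint smaller than the current gain. It is switched off at its next update, and ever fewer replacements are recruited. Eventually only true neurons remain, and they complete the pattern.

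\section{Results}
All statements refer to the limit (\ref{limit}) and to the cues of Section~2.

\subsection{The layered network}
\begin{theorem}\label{layered}
(a) If $M_0>f(\rho_0)$, then for every sufficiently small fixed $\varepsilon>0$ the threshold $\theta(t)=(1+\varepsilon)\theta_{sc}(q(t))$ gives
\[
 \max_{2\le t\le\exp\sqrt k}d(t)\to0\qquad\mbox{in probability.}
\]
(b) If $M_0<f(\rho_0)$, then every admissible threshold gives
\[
 \max_{2\le t\le\exp\sqrt k}M(t)^2/\rho(t)\to0\qquad\mbox{in probability.}
\]
In particular, there is no retrieval.
\end{theorem}
\begin{proof}
We have $k/\ell^2\ge k^{2/3}$. By Lemma~\ref{gram} and binomial tail bounds, the following hold on all layers considered, with probability tending to one:
\begin{itemize}
\item the conclusions of Lemma~\ref{gram}, with $R=\rho_0+2$;
\item $\big||\xi|/k-1\big|\le1/\ell$;
\item no pattern $\mu\ge2$ shares more than $k/\ell^2$ active sites with the target or, on layer 1, with the cue.
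\end{itemize}
Given the first $t$ layers, the types, rows and thermal noises of the neurons on layer $t+1$ are independent and have their original laws. We bound the conditional probability of failure on layer $t+1$ when layer $t$ has the listed properties.

(a) By (\ref{convex}), $M_c<M_0\le1$, and hence $f(1)<1$. Choose $\varepsilon$ with $(1+\varepsilon)f(\rho_0)<M_0$ and $(1+\varepsilon)f(1)<1$. Suppose that the state on layer $t$ is the cue or has $d\le\ell^{-2}$. Then $r(A)$ is spread.

By Lemma~\ref{one}, for some fixed $\delta>0$, a false neuron on the next layer fires with probability at most $a^{1+\delta}$. A true one stays silent with probability at most $a^\delta$. The number of errors is binomial with mean at most $2ka^\delta$, so it exceeds $k/\ell^2$ with probability at most $e^{-k/\ell^2}$. Summing over the layers proves (a).

(b) Choose $\varepsilon\in(0,1/2)$ with $\rho_0\lambda(M_0/\rho_0)<1-\varepsilon$. Suppose that $\rho\lambda(M/\rho)\le1-\varepsilon$ on layer $t$, and take $\delta$ from Lemma~\ref{separate}. Let $\theta^*$ be the smallest threshold with $P_1\le a^\delta$. It exists because $P_1$ is non-increasing and right-continuous in $\theta$. By Lemma~\ref{separate}(a), a false neuron fires for all $\theta<\theta^*$ with probability at least $a^{1-\delta}$.

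The set of firing neurons decreases with $\theta$. Two binomial bounds show that the following holds outside an event of probability $2e^{-k/\ell^2}$. Every $\theta\ge\theta^*$ gives $M(t+1)\le\ell^{-2}$, and every $\theta<\theta^*$ gives $\rho(t+1)\ge a^{-\delta}/2$.

Since $M\le\min(\rho,2)$, both cases give $M(t+1)^2/\rho(t+1)\le\ell^{-2}$ for large $N$. By (\ref{convex}), the hypothesis holds again on layer $t+1$. Summing over the layers proves (b).
\end{proof}

\subsection{The fully connected network}
We now come to the main result. Its condition on $M_0$ does not involve $\rho_0$.

\begin{theorem}\label{main}
Let $M_0>M_c$, and let $\rho_0\ge M_0$ be any fixed number. For every sufficiently small fixed $\varepsilon>0$ there is a constant $C$ such that, with the threshold (\ref{an}) and for every fixed $S$,
\[
 \Pr\big(d(t)\le Ce^{-t}\mbox{ for all }t\le S\big)\to1 .
\]
One value of $\varepsilon$ works for all $(\gamma,\tau,M_0,\rho_0)$ in a given compact subset of the region $M_0>M_c$.
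\end{theorem}
\begin{proof}
{\it Choice of $\varepsilon$.} Put $u_0=\rho_0-M_0$ and
\[
 G(t)=\big(1/\lambda(c(t))-M_0\big)_+ .
\]
This non-increasing function will bound the false activity. Take $\varepsilon<\min(c_T,1/4)$. Then $G(0)=(\gamma/\varepsilon^2-M_0)_+$. The slope of $1/\lambda$ on $[\varepsilon,1]$ is at most $2\gamma/\varepsilon^3$ in absolute value, so $G$ has Lipschitz constant at most $\omega=2\gamma\varepsilon^2$.

We take $\varepsilon$ so small that $u_0\le G(0)$, $M_0\lambda(1-\varepsilon)>1$ and, for all $t\ge0$,
\begin{equation}\label{small}
 c(t)u_0e^{-t}+\omega+\varepsilon^5(G(0)+\omega)\le\frac12(1-c(t))(M_0-M_c).
\end{equation}
To see that this is possible, first let $t\le1/\varepsilon$. Then $c\le2\varepsilon$, the left side is $O(\varepsilon)$, and the right side is bounded away from zero. For $t\ge1/\varepsilon$ the left side is $O(\varepsilon^2)$, while $1-c\ge\varepsilon$. These choices are uniform on compact sets of parameters.

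We also need the inequality
\begin{equation}\label{thermal}
 (c(t)-c_T)_+\,G(t)\le(1-c(t))M_c .
\end{equation}
Only the case $c>c_T$, $G>0$ needs an argument. There $(c-c_T)/\lambda(c)=\tau(c-c_T)/(c-c_T/2)$ increases with $c$, so it is at most $(1-c_T)M_c$. Subtracting $(c-c_T)M_0\ge(c-c_T)M_c$ gives (\ref{thermal}).

{\it Stopping.} The {\it core} is the set of true neurons of the cue that have never been switched off. Fix $S$ and a small $\delta\in(0,M_0/4)$, and put $R=\rho_0+2+(1+S)(G(0)+\omega)$. Stop when the core has lost $\delta k$ neurons, when $|B_n|>Rk-1$, or at time $S$. Lemma~\ref{imprint} applies up to this stop, and the estimates below are uniform up to it.

A neuron of $B_n$ is chosen with probability at most $Rk/N$ per step. By Doob's inequality, any sum of bounded quantities over such steps differs from the sum of their conditional means by $o(k)$. Fix any margin $\chi>0$. By (\ref{fields}) and $T\to0$, we conclude:
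\begin{quote}
$(*)$ Only $o(k)$ steps choose a neuron $i\in B_n$ with $|\bar h_i|\ge\chi$ and leave it in a state that disagrees with the sign of $\bar h_i$.
\end{quote}

{\it False neurons are switched off.} All imprints so far are at most $c(t)$, so $Y_{ij}\le c(t)$. If $j$ is in the core, then $Y_{ij}=y_i$ for every $i\in B_n$. For a false neuron $i\in B_n$, every term of (\ref{hbar}) is non-positive. Keeping only the terms from the core, we get
\[
 \bar h_i\le-(c(t)-y_i)M_0/2 .
\]
This is bounded away from zero for the false neurons of the cue. Since $c$ increases strictly, the same is true for false recruits of age $t-t_i\ge\Delta$, for any fixed $\Delta>0$. Younger recruits are chosen at most $R\Delta k+o(k)$ times in total. As $\Delta$ is arbitrary, $(*)$ shows that only $o(k)$ updates of false neurons in $B_n$ leave them active.

Let $ku(t)$ be the number of active false neurons, and let $kb(t)$ be the number of false neurons recruited by time $t$. It follows that
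\begin{equation}\label{u}
 u(t)=u_0+b(t)-\int_0^tu(s)\,ds+o(1).
\end{equation}
In the same way, the part of $u(t)$ that comes from the cue is $u_0e^{-t}+o(1)$.

Let $u_r\le u$ be the part that comes from recruits, and let $kw(t)$ be the total age of the active false recruits. Each of them ages at unit rate and is removed at unit rate. Hence $w(t)=\int_0^t(u_r-w)\,ds+o(1)$, which gives
\begin{equation}\label{age}
 w(t)=\int_0^te^{-(t-s)}u_r(s)\,ds+o(1)\le\max_{s\le t}u(s)+o(1).
\end{equation}

{\it The false activity is bounded.} Whenever $u(t)>G(t)+3\delta$, we have $\rho>1/\lambda(c)+\delta$, and so $\rho\lambda(c)>1+\delta\lambda(\varepsilon)$. By (\ref{fire}) and Lemma~\ref{fresh}, such a step recruits a false neuron with probability $o(a)$. All these steps together contribute $o(1)$ to $b$.

Given $t$, let $s\le t$ be the last time with $u(s)\le G(s)+\omega+3\delta$. It exists because $u_0\le G(0)$. Between $s$ and $t$, the function $b$ grows by $o(1)$ and $u\ge\omega$. By (\ref{u}), $u(t)\le u(s)-\omega(t-s)+o(1)$. The Lipschitz bound on $G$ then gives
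\begin{equation}\label{ubound}
 u(t)\le G(t)+\omega+3\delta+o(1).
\end{equation}
Using (\ref{u}) again, $b\le(1+S)(G(0)+\omega+3\delta)+o(1)$. Since $|B_n|/k\le\rho_0+1+b+o(1)$, the size of $B_n$ does not cause a stop if $\delta$ is small.

{\it The core survives.} For $j$ in the core, (\ref{hbar}) gives
\[
 \bar h_j\ge(1-c)M-\frac1k\sum_{i\in A_n\setminus\xi}(c-y_i).
\]
A false neuron of the cue contributes $c$ to the sum. A false recruit has $y_i=\min(c(t_i),c_T)$, so it contributes at most $\varepsilon^5(t-t_i)+(c-c_T)_+$. By (\ref{age}) and (\ref{ubound}),
\[
\fl \bar h_j\ge(1-c)M_0-cu_0e^{-t}-\varepsilon^5(G(0)+\omega)-(c-c_T)_+G(t)-\omega-7\delta-o(1).
\]
Inequalities (\ref{small}) and (\ref{thermal}) now yield
\[
 \bar h_j\ge\frac12\varepsilon(M_0-M_c)-7\delta-o(1).
\]
For small $\delta$ this is a fixed positive margin. By $(*)$, the core loses only $o(k)$ neurons. With probability tending to one, the process therefore runs until time $S$, and $M\ge M_0-o(1)$ throughout.

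{\it The pattern is completed.} Choose $t_1$, independent of $S$, with $M_0\lambda(c(t_1))>1$. After $t_1$, the product $\rho\lambda(c)$ exceeds 1 by a fixed amount, so $b$ grows by only $o(1)$. By (\ref{u}) and (\ref{ubound}),
\[
 u(t)\le(\omega+1)e^{-(t-t_1)}+o(1)\qquad(t\ge t_1).
\]
Hence there is a time $t_2\ge t_1$, also independent of $S$, after which
\[
 M-c\rho\ge\varepsilon M-u\ge\varepsilon M_0/2 .
\]
Every true neuron of $B_n$ then has $\bar h_i\ge M-c\rho\ge\varepsilon M_0/2$, so $(*)$ applies to it. For true neurons outside $B_n$, use Lemma~\ref{fresh} and the last statement of Lemma~\ref{one}. The probability per step of choosing one that stays silent is $o(k/N)$.

Thus all but $o(k)$ updates of true neurons after $t_2$ leave them active. The number of silent true neurons is then at most $(e^{-(t-t_2)}+o(1))k$. Together with the bounds on $u$, this gives $d(t)\le C'e^{-t}+o(1)$ on $[0,S]$, with $C'$ independent of $S$. Take $C=C'+1$.
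\end{proof}

The threshold (\ref{an}) is admissible and keeps $q=O(a)$. The last theorem shows that no admissible threshold with vanishing activity has a larger basin. It also shows that the activity cannot be held at $a$.

\begin{theorem}\label{converse}
Fix $S$, and take any admissible threshold for which $\max_{t\le S}q(t)\to0$ in probability. Suppose that one of the following holds:

(a) $M_0<M_c$;

(b) $M_0<f(\rho_1)$ for some fixed $\rho_1>0$, and $\min_{t\le S}\rho(t)\ge\rho_1$ with probability tending to one.

Then $\max_{t\le S}M(t)\le M_0+o(1)$.
\end{theorem}
\begin{proof}
Take a small $\varepsilon>0$. In case (a), (\ref{convex}) gives $\rho\lambda(M/\rho)\le1-\varepsilon$ whenever $M\le M_0+\varepsilon$. In case (b), the same inequality holds whenever $M\le M_0+\varepsilon$ and $\rho\ge\rho_1$.

Fix $\kappa>0$ and $K>e^S$. Let $\nu$ be the first step at which one of the following occurs:
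\begin{itemize}
\item $M>M_0+\varepsilon$, $q>\kappa$ or $n\ge\lfloor SN\rfloor$;
\item $\rho<\rho_1$, in case (b);
\item the bounds of Lemma~\ref{fresh} fail, or $A_n$ violates Lemma~\ref{gram}(ii).
\end{itemize}
For $n<\nu$, the two parts of Lemma~\ref{separate} give
\begin{equation}\label{P1}
 P_1(n)\le a^{\delta-1}P_0(n){\bf 1}\{|A_n|\le\ell^2k\}+P_0(n)+o(1).
\end{equation}

For an integer $x$, consider $\min(|A_n|,x+1)$. It increases by one whenever a neuron is switched on in a state with $|A_n|\le x$. It decreases with probability at most $(x+1)/N$ per step, and it stays in $[0,x+1]$. The expected number of increases is therefore at most $(1+S)(x+1)$. The lower bound in Lemma~\ref{fresh}, with $N_0\ge N/2$, yields
\[
 \E\sum_{n<\nu}P_0(n){\bf 1}\{|A_n|\le x\}\le2K(1+S)(x+1).
\]
Insert this into (\ref{P1}), with $x=\lfloor\ell^2k\rfloor$ and $x=\lfloor\kappa N\rfloor$. Since $a^{\delta-1}\ell^2k=o(N)$, we obtain
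\[
 \E\sum_{n<\nu}P_1(n)\le\big(2K(1+S)\kappa+o(1)\big)N .
\]
Now use the upper bound in Lemma~\ref{fresh}, with $N_1\le2k$. The expected number of true neurons recruited by step $\nu$ is at most $(4K^2(1+S)\kappa+o(1))k$.

To reach $M>M_0+\varepsilon$, the network needs at least $\varepsilon k/2$ true recruits. Markov's inequality and the hypotheses give
\[
 \Pr\Big(\max_{t\le S}M(t)>M_0+\varepsilon\Big)\le\frac{8K^2(1+S)\kappa}\varepsilon+\frac2K+o(1).
\]
Let $N\to\infty$, then $\kappa\to0$, and then $K\to\infty$.
\end{proof}

\subsection{Capacity and basins}
Define the capacity as the supremum of the loadings at which some cue with $M_0<1$ is retrieved, using the thresholds of Theorems~\ref{layered} and~\ref{converse} respectively. For $\rho_0=M_0$, the condition $M_0>f(\rho_0)$ is the same as $M_0>M_c$. In both architectures the capacity is therefore determined by $M_c=1$:
\begin{equation}
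 \gamma_c(\tau)=\left\{\begin{array}{ll}
 1,&0\le\tau\le1/2,\\
 4\tau(1-\tau),&1/2\le\tau\le1,\\
 0,&\tau\ge1.\end{array}\right.
\end{equation}
The classical value $\alpha_c\sim1/(2a|\ln a|)$ thus persists up to $T=1/|\ln a|$. No loading of this order is possible from $T=2/|\ln a|$ on.

The basins differ as soon as the cue contains false neurons. Take $T=0$, $\gamma<1$ and a cue of activity $a$. In the layered network the critical overlap is $\sqrt\gamma$. In the fully connected network it is at least $\sqrt\gamma$ if the activity is held at $a(1+o(1))$, by Theorem~\ref{converse}(b) with $\rho_1$ close to 1. With annealed inhibition it is $\gamma$. The ratio is unbounded as $\gamma\to0$, and so is the ratio of the two architectures' boundaries as $\rho_0$ grows.

\section{Concluding remarks}
In the limit of low activity, both questions of \cite{BM} have positive answers in the following sense. For layered networks, the temperature-dependent threshold (\ref{sc}) recovers the full information of a pattern throughout the interior of the region where any admissible threshold retrieves. For fully connected networks with sequential updating, annealed inhibition does the same relative to the thresholds of Theorem~\ref{converse}, without using the loading or the temperature. The expected independence of the architecture holds for the capacity and fails for the basins, because the reaction term in the field is of order one whenever of order $aN$ recruited false neurons are active.

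Theorem~\ref{converse} does not cover thresholds that activate a positive fraction of all neurons, or numbers of sweeps that grow with $N$. The proof of Theorem~\ref{main} uses both symmetric couplings and sequential updating, so the optimal basin of the fully connected network under parallel updating remains open. Finally, the large parameter is $|\ln a|$, and convergence in this limit is known to be slow \cite{FB}. We have not determined how much of the improvement remains at activities such as $a=10^{-3}$.

\end{document}
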